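\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FmuL}{\mathcal{F}_{\mu,L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\delta_{\mathrm{one}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{Limits of Sum-of-Squares Analysis for Gradient Descent\\ with a Noisy Wolfe Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Varvitsiotis and Tan [\emph{J.\ Optim.\ Theory Appl.}, 190, 2021] used sum-of-squares (SOS) certificates to analyze gradient descent with inexact line search on smooth strongly convex functions. Their Armijo and Goldstein bounds allow a relative error $\delta$ in the gradient, but their Wolfe bound does not. We determine how far the Wolfe bound can be extended. We assume exact function values, dimension at least three, Wolfe parameters $c_1<c_2$ with $c_1<1/2$, and that the gradient estimate which passes the curvature test is used for the next step. All runs converge linearly if and only if $\Delta=1-2\delta^2-c_2>0$. One-step contraction of the objective is lost at a strictly smaller noise level. Near the threshold, no certificate of any degree proves a contraction of the objective over fewer than about $\pi c_2/\sqrt{(1+c_2)\Delta}$ steps. For $\delta,\Delta>0$ and condition number $\kappa$, the worst-case rate is $1-\Theta(\min\{\Delta,c_1\sqrt\Delta\}/\kappa)$, with constants depending only on $\delta$. Among orthogonally invariant Lyapunov functions that are homogeneous of order at most $4D$ and have degree at most $2D$ in the estimate, the best certified rate is $1-\Theta(\min\{\Delta,c_1\sqrt\Delta,Dc_1\Delta\}/\kappa)$. Hence no fixed degree captures the order of the true rate.
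\end{abstract}

\section{Introduction}
The Wolfe conditions are a standard way to accept a step size in smooth optimization \cite{NW}. The first condition asks for sufficient decrease. The second, the curvature condition, asks that the directional derivative has changed enough, and its purpose is to exclude very short steps. Unlike the Armijo and Goldstein rules, it reads a gradient at the trial point. When gradients are inexact, a change in the error can therefore pass for a change in the gradient.

Tan, Varvitsiotis and Tan \cite{TVT} proposed to analyze first-order methods by searching for sum-of-squares (SOS) certificates of a one-step contraction. For an $L$-smooth, $\mu$-strongly convex function $f:\R^n\to\R$ with $\kappa=L/\mu$, they certified that gradient descent with the Wolfe conditions satisfies
\begin{equation}\label{eq:tvt}
f_{k+1}-f_*\le\Big(1-\frac{2c_1(1-c_2)}{\kappa}\Big)(f_k-f_*).
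\end{equation}
Here $f_k=f(\bfx_k)$, $f_*=f(\bfx_*)$ is the minimum, and below $\bfg_k=\nabla f(\bfx_k)$. They treated the Armijo and Goldstein rules with noisy gradients, but obtained \eqref{eq:tvt} only without noise. They also raised two general questions: what higher-degree certificates can add, and why the technique fails when it does.

We answer these questions for the noisy Wolfe method. As in \cite{TVT}, the method sees an estimate $\bfa_k$ of $\bfg_k$ (the vector $-\mathbf d_k$ in their notation) and uses it wherever the gradient would appear. Thus $\bfx_{k+1}=\bfx_k-\gamma_k\bfa_k$ with $\gamma_k>0$, and
\begin{align}
\norm{\bfa_k-\bfg_k}&\le\delta\norm{\bfg_k},\label{eq:noise}\\
f_{k+1}&\le f_k-c_1\gamma_k\norm{\bfa_k}^2,\label{eq:W1}\\
\inn{\bfa_{k+1}}{\bfa_k}&\le c_2\norm{\bfa_k}^2.\label{eq:W2}
\end{align}
The estimate $\bfa_{k+1}$ has two roles: it is tested in \eqref{eq:W2}, and it gives the next direction. Our results come from this coupling. Moderate noise can make an arbitrarily short step pass the test, but only by shortening the estimate, and \eqref{eq:noise} limits how often this can happen in a row.

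\subsection{Related Work}
\paragraph{Inexact Gradients.}
The performance estimation framework of Drori and Teboulle \cite{DT} has produced sharp results under \eqref{eq:noise}. De Klerk, Glineur and Taylor \cite{dKGT} found the exact rate for exact line search. Constant step sizes are studied in \cite{Gannot,VG}, and Armijo-type searches in \cite{BCS,TVT}. None of these noisy methods tests a gradient at the trial point. The zigzag step in Section~\ref{sec:lower} is modeled on the worst-case example of \cite{dKGT}.

\paragraph{The Wolfe Conditions with Errors.}
The closest work is that of Xie, Byrd and Nocedal \cite{XBN} and of Shi, Xie, Byrd and Nocedal \cite{SXBN}. They analyze quasi-Newton methods under bounded errors in both values and gradients, and they also prove that acceptable steps exist. Their arguments treat each line search separately. This requires the gradient error to be at most a constant multiple of $(1-c_2)\norm{\bfg_k}$; see \cite[Lemma~3.3]{XBN} and \cite[Theorem~3.5]{SXBN}. We show that for gradient descent with exact values the true tolerance has order $\sqrt{1-c_2}$.

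\paragraph{Lyapunov Functions and Degree Bounds.}
Quadratic Lyapunov functions for first-order methods can be found by semidefinite programming \cite{LRP,TVSL}, and cycles are used to refute convergence in \cite{GDT}. For stable switched linear systems, the degree of a polynomial Lyapunov function cannot be bounded in advance \cite{MBC,AJ}. We exhibit a quantitative form of this phenomenon in a standard optimization method. The use of approximation theory to bound the degree of a positivity certificate from below goes back to Stengle \cite{Stengle}.

\subsection{Summary of Results}
Let $0<c_1<c_2<1$, $c_1<1/2$, $0\le\delta<1$ and $n\ge3$. Set
\[
\Delta=1-2\delta^2-c_2,\qquad \delta_*=\sqrt{\frac{1-c_2}{2}},\qquad
\done=\begin{cases}\dfrac{1-c_2}{1+c_2}&\text{if }c_2\ge1/3,\\[2ex]
\sqrt{\dfrac{1-2c_2}{2(1-c_2)}}&\text{if }c_2\le1/3.\end{cases}
\]
Then $\done<\delta_*$, and $\Delta>0$ exactly when $\delta<\delta_*$. As in \eqref{eq:tvt}, worst cases range over all step sizes that the conditions accept.

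\medskip
\noindent\emph{Noise thresholds (Theorems~\ref{thm:threshold} and~\ref{thm:upper}).}
A bound $f_{k+1}-f_*\le t(f_k-f_*)$ with $t<1$ holds if and only if $\delta<\done$. All runs converge linearly if and only if $\delta<\delta_*$. For the common choice $c_2=0.9$ these thresholds are about $5.3\%$ and $22.4\%$. As $\delta\uparrow\delta_*$, the least number of steps over which the objective is guaranteed to contract is
\[
(1+o(1))\,\frac{\pi c_2}{\sqrt{(1+c_2)\Delta}}.
\]

\medskip
\noindent\emph{The worst-case rate (Theorems~\ref{thm:upper} and~\ref{thm:lower}).}
For $0<\delta<\delta_*$, the asymptotic contraction factor $\tau_\infty$ satisfies
\begin{equation}\label{eq:truerate}
1-\tau_\infty\asymp\frac1\kappa\min\big\{\Delta,\ c_1\sqrt\Delta\big\}.
\end{equation}

\medskip
\noindent\emph{The best rate at level $D$ (Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:degree}).}
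One-step contraction can be restored by replacing $f_k-f_*$ with a performance measure that also depends on $\bfa_k$. Let $\tau_D$ be the best factor obtainable with a measure of level $D$, as defined in Section~\ref{sec:measures}. For $0<\delta<\delta_*$,
\begin{equation}\label{eq:degreerate}
1-\tau_D\asymp\frac1\kappa\min\big\{\Delta,\ c_1\sqrt\Delta,\ Dc_1\Delta\big\}.
\end{equation}
At level one the order is $c_1\Delta/\kappa$, which is that of \eqref{eq:tvt} with $\Delta$ in place of $1-c_2$. The gain from higher levels is linear in $D$. A level of order $\min\{1/c_1,1/\sqrt\Delta\}$ is necessary and sufficient to reach \eqref{eq:truerate}.

\medskip
In \eqref{eq:truerate} and \eqref{eq:degreerate}, the convergence guarantees hold with an absolute constant. The opposite inequalities hold with constants that depend only on $\delta$ and are bounded on compact subsets of $(0,1/\sqrt2)$. Finally, Theorem~\ref{thm:angle} gives the exact noise floor for additive errors and for directions satisfying an angle condition. To our knowledge these results are new.

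\paragraph{Paper Organization.}
Section~\ref{sec:approach} defines the rates and describes the geometry of short steps. Section~\ref{sec:results} proves the theorems, and Section~\ref{sec:conc} lists what remains open.

\section{Description of our Approach}\label{sec:approach}
\subsection{Background and Notation}
Fix $0<\mu<L$ and a dimension $n$, and let $\FmuL$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\R^n$. Throughout, $0<c_1<c_2<1$ and $c_1<1/2$. A vector $\bfa$ is an \emph{estimate} of $\bfg$ if $\norm{\bfa-\bfg}\le\delta\norm{\bfg}$. A \emph{run} is a finite or infinite sequence $(\bfx_k,\bfa_k)$ with $\bfx_{k+1}=\bfx_k-\gamma_k\bfa_k$ and $\gamma_k>0$ that satisfies \eqref{eq:noise}--\eqref{eq:W2}. Write $F_k=f_k-f_*$ and
\[
R_N=\sup\frac{F_N}{F_0},\qquad\tau_\infty=\lim_{N\to\infty}R_N^{1/N},
\]
where the supremum is over all $f\in\FmuL$ and all runs of $N$ steps with $\bfx_0\ne\bfx_*$. We have $R_N\le1$, and the limit exists because $R_{M+N}\le R_MR_N$.

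In the rest of this section $\delta<1/\sqrt2$, which is implied by $\delta\le\delta_*$. Put $\theta=\arcsin\delta<\pi/4$ and $\rho=\cos\theta$, so that $\cos2\theta=2\rho^2-1=c_2+\Delta$. For an estimate $\bfa$ of $\bfg\ne0$, let $\vartheta$ be the angle between the two vectors and set
\[
r=\frac{\norm{\bfa}}{\norm{\bfg}},\qquad\xi=\frac{r^2-\rho^2}{3}.
\]
Since $|r-1|\le\delta$, we have $1/12<r^2<3$ and $|\xi|\le1$. Squaring \eqref{eq:noise} gives $2r\cos\vartheta\ge r^2+\rho^2$. Hence $\vartheta\le\theta$, and more precisely
\begin{equation}\label{eq:angle}
\cos^2\vartheta\ge\rho^2+\frac{9\xi^2}{4r^2},\qquad\text{with equality if }\norm{\bfa-\bfg}=\delta\norm{\bfg}.
\end{equation}
It also follows that $\inn{\bfg}{\bfa}/\norm{\bfa}^2\ge(1+\rho^2/r^2)/2\ge1/(1+\delta)>7/12$. If $\bfg=\nabla f(\bfx)$, then $L$-smoothness yields
\begin{equation}\label{eq:descent}
f(\bfx)-f(\bfx-\gamma\bfa)\ge\gamma\Big(\frac7{12}-\frac{L\gamma}2\Big)\norm{\bfa}^2\ge\frac\gamma2\norm{\bfa}^2\qquad\text{for }0<L\gamma\le\frac16.
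\end{equation}
In particular, all these steps satisfy \eqref{eq:W1}. The inequality $\norm{\bfg_k}^2\ge2\mu F_k$ gives $\norm{\bfa_k}^2\ge\mu F_k/6$. With $h=L\gamma_k$, we conclude from \eqref{eq:W1} and \eqref{eq:descent} that
\begin{equation}\label{eq:decrease}
F_{k+1}\le\Big(1-\frac{c_1h}{6\kappa}\Big)F_k\ \text{ always},\qquad
F_{k+1}\le\Big(1-\frac{h}{12\kappa}\Big)F_k\ \text{ if }h\le\frac16.
\end{equation}

\subsection{Performance Measures and SOS Certificates}\label{sec:measures}
A \emph{state} is a tuple $(\bfy,F,\bfg,\bfa)=(\bfx-\bfx_*,f(\bfx)-f_*,\nabla f(\bfx),\bfa)$, where $f\in\FmuL$, $\bfx\ne\bfx_*$ and $\bfa$ is an estimate of $\bfg$. For an integer $D\ge1$, a \emph{performance measure of level $D$} is a positive continuous function $V$ on states such that:
\begin{enumerate}
\item $V$ is unchanged when one orthogonal map is applied to $\bfy$, $\bfg$ and $\bfa$;
\item for some $m\in(0,2D]$, we have $V(\lambda\bfy,\lambda^2F,\lambda\bfg,\lambda\bfa)=\lambda^{2m}V(\bfy,F,\bfg,\bfa)$ for all $\lambda>0$;
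\item for fixed $(\bfy,F,\bfg)$, the function $V$ is a polynomial of degree at most $2D$ in $\bfa$.
\end{enumerate}
The measure \emph{certifies} $t>0$ if $V_{k+1}\le t^mV_k$ for every step between two states of a run. The exponent reflects the fact that $V^{1/m}$ scales like $F$. Let $\tau_D$ be the infimum of the factors certified by measures of level $D$.

The usual measures $F$, $\norm{\bfy}^2$ and $\norm{\bfg}^2$ have level one. So does every positive function of the state that is linear in $F$ and in the inner products of $\bfy,\bfg,\bfa$. More generally, let $V$ be a positive polynomial in $F$ and these inner products, homogeneous of order $2m>0$ under the scaling in item~2. Level $D$ of the hierarchy in \cite{TVT} certifies nonnegativity only for polynomials of degree at most $2D$. If it proves $t^mV_k-V_{k+1}\ge0$ from constraints valid on all runs, then $V$ has level $D$, and so $t\ge\tau_D$. Lower bounds on $\tau_D$ therefore apply to the hierarchy for every choice of valid constraints.

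\subsection{An Inequality for Short Steps}
Without noise, the curvature condition forces $L\gamma_k\ge1-c_2$, and this is the source of \eqref{eq:tvt}. The next lemma replaces that bound. Primed quantities refer to $(\bfg',\bfa')$.

\begin{lemma}\label{lem:key}
Let $\bfa,\bfa'$ be estimates of $\bfg\ne0$ and $\bfg'$. Assume that $\inn{\bfa'}{\bfa}\le c_2\norm{\bfa}^2$ and that $\norm{\bfg'-\bfg}\le2h\norm{\bfg}$ with $0\le h\le1/12$. Then
\begin{equation}\label{eq:key}
\Delta+\frac{9\xi^2}{4r^2}+\frac{9\xi'^2}{4r'^2}\le\frac{3c_2(\xi-\xi')}{r'(r+r')}+5h.
\end{equation}
In particular, with $E=(\xi^2+\xi'^2)/2$,
\begin{equation}\label{eq:key2}
\Delta+E\le b\,c_2(\xi-\xi')+5h\qquad\text{for some }b\in[1/2,18].
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\cos(\vartheta+\vartheta')\in(0,1]$. By \eqref{eq:angle},
\begin{equation}\label{eq:cosine}
S\ge S\cos(\vartheta-\vartheta')=\cos^2\vartheta+\cos^2\vartheta'-1\ge c_2+\Delta+\frac{9\xi^2}{4r^2}+\frac{9\xi'^2}{4r'^2}.
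\end{equation}
We have $\norm{\bfg'}\ge(1-2h)\norm{\bfg}$, and the angle between $\bfg$ and $\bfg'$ is at most $\arcsin2h\le3h$. The angle between $\bfa$ and $\bfa'$ is thus at most $\vartheta+\vartheta'+3h$, and its cosine is at least $S-3h$. If $S\ge3h$, the curvature condition gives
\[
c_2r/r'\ge(1-2h)(S-3h)\ge S-5h.
\]
The inequality $c_2r/r'\ge S-5h$ is trivial if $S<3h$. Now \eqref{eq:key} follows from \eqref{eq:cosine} and the identity
\begin{equation}\label{eq:ratio}
\frac r{r'}=1+\frac{3(\xi-\xi')}{r'(r+r')}.
\end{equation}
For \eqref{eq:key2}, use $1/12<r^2,r'^2<3$.
\end{proof}

The lemma applies to each step of a run with $h=L\gamma_k\le1/12$, because $\norm{\bfg_{k+1}-\bfg_k}\le h\norm{\bfa_k}\le2h\norm{\bfg_k}$. We will combine it with the following consequence of Jensen's inequality. The mean of $s^2$ over $[\xi',\xi]$ is at most $E$, so
\begin{equation}\label{eq:jensen}
\int_{\xi'}^{\xi}\frac{ds}{p+qs^2}\ge\frac{\xi-\xi'}{p+qE}\qquad\text{for }p,q>0\text{ and }\xi'\le\xi.
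\end{equation}

\subsection{Chains of Null Steps}
A \emph{null step} keeps $\bfx$ fixed and replaces $\bfa$ by another estimate $\bfa'$ with $\inn{\bfa'}{\bfa}\le c_2\norm{\bfa}^2$. It is \emph{strict} if this inequality is strict. Null steps are not allowed in a run, but they describe the limit $\gamma_k\to0$.

Identify the first two coordinates of $\R^n$ with $\C$ and write $\bfa_k=w_k\bfg_k$. A sequence of $N$ null steps in this plane is a \emph{chain of length $N$}, that is, a list of complex numbers $w_0,\dots,w_N$ with
\[
|w_k-1|\le\delta\quad(0\le k\le N),\qquad\re(w_{k+1}/w_k)\le c_2\quad(0\le k<N).
\]
Let $N_*$ be the supremum of the lengths of chains.

\begin{lemma}\label{lem:chain}
If $\Delta>0$, then $N_*$ is finite. Let $\delta$ range over a compact interval $J\subset(0,1/\sqrt2)$. Then, uniformly as $\Delta\downarrow0$,
\[
N_*=(1+o(1))\frac{\pi c_2}{\sqrt{(1+c_2)\Delta}}.
\]
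Moreover, there is $C=C(J)$ such that for every $\Delta>0$ some chain $w_{-M},\dots,w_0$ of strict null steps has $w_0=\rho e^{i\theta}$, $\im w_{-M}>0$ and $M+1\ge1/(C\sqrt\Delta)$.
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{2\rho^2\Delta}=\sqrt{(1+c_2+\Delta)\Delta}$.

\emph{Upper bound.} Apply Lemma~\ref{lem:key} with $\bfg=\bfg'=1$ and $h=0$. By \eqref{eq:key2}, each step of a chain decreases $\xi\in[-1,1]$ by at least $(\Delta+E)/18$. Thus $N_*$ is finite. For a fixed small $\epsilon>0$, at most $36/\epsilon^2$ steps have $E>\epsilon^2$. On the other steps $r,r'=\rho(1+O(\epsilon))$, and \eqref{eq:key} gives $3c_2(\xi-\xi')\ge(1-O(\epsilon))(\sigma^2+9E)$. By \eqref{eq:jensen}, each of them satisfies
\[
c_2\int_{\xi'}^{\xi}\frac{3\,ds}{\sigma^2+9s^2}\ge1-O(\epsilon).
\]
The intervals $[\xi',\xi]$ do not overlap, and the same expression integrated over $\R$ equals $\pi c_2/\sigma$. Hence $N_*\le(1+O(\epsilon))\pi c_2/\sigma+36/\epsilon^2$.

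\emph{Lower bound.} Fix $U\in(0,\pi/2)$ and $\epsilon>0$. Put $u_j=j(1+\epsilon)\sigma/c_2$ for the integers $j$ with $|u_j|\le U$. For small $\Delta$, let $w_j$ be the point of the circle $|w-1|=\delta$ that has $\xi_j=-(\sigma/3)\tan u_j$ and imaginary part of sign $(-1)^j$. Note that $w_0=\rho e^{i\theta}$. Equality holds in \eqref{eq:angle}, so $\vartheta_j=\theta-O(\Delta)$, and \eqref{eq:cosine} is an equality up to $O(\Delta^2)$. Together with \eqref{eq:ratio}, this gives, uniformly in $j$,
\begin{align*}
\cos(\vartheta_j+\vartheta_{j+1})&=c_2+\Delta\sec^2u_j+o(\Delta),\\
c_2r_j/r_{j+1}&=c_2+(1+\epsilon)\Delta\sec^2u_j+o(\Delta).
\end{align*}
Therefore $\re(w_{j+1}/w_j)=(r_{j+1}/r_j)\cos(\vartheta_j+\vartheta_{j+1})<c_2$ for small $\Delta$. This chain has length $2\lfloor Uc_2/((1+\epsilon)\sigma)\rfloor$. Letting $U\uparrow\pi/2$ and $\epsilon\downarrow0$ proves the formula.

For the last claim take $U=\epsilon=1$ and keep $w_{-M},\dots,w_0$, with $M$ even and as large as possible. This works for all $\Delta$ below a constant depending on $J$. For larger $\Delta$ take $M=0$.
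\end{proof}

\section{Sharp Bounds for the Noisy Wolfe Conditions}\label{sec:results}
\subsection{The Noise Thresholds}
We first turn chains into runs. Let $\delta<1/\sqrt2$ and $f(\bfx)=\frac\mu2\norm{\bfx}^2$. Given a chain, start from $\bfx_0\in\C\setminus\{0\}$, put $\bfa_k=w_k\bfg_k$, and choose any $\gamma_k\in(0,1/(6L)]$. Then $\bfg_{k+1}=(1-\mu\gamma_kw_k)\bfg_k$, so
\begin{equation}\label{eq:realize}
\frac{\inn{\bfa_{k+1}}{\bfa_k}}{\norm{\bfa_k}^2}=\re\frac{w_{k+1}}{w_k}-\mu\gamma_k\re w_{k+1}\le c_2.
\end{equation}
By \eqref{eq:descent} and \eqref{eq:realize}, this is a run.

\begin{theorem}\label{thm:threshold}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] If $\delta\ge\delta_*$, then some infinite run for $f(\bfx)=\frac\mu2\norm{\bfx}^2$ converges to a point other than the minimizer, and $R_N=1$ for all $N$.
\item[(b)] If $\delta<\delta_*$, then $R_N=1$ if and only if $N\le N_*$.
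\item[(c)] We have $R_1<1$ if and only if $\delta<\done$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A run remains a run when $\delta$ increases, so we may take $\delta=\delta_*$. Then $\cos2\theta=c_2$, and $w_k=\rho e^{(-1)^ki\theta}$ is an infinite chain. If $\sum_k\gamma_k<\infty$, the product $\prod_k(1-\mu\gamma_kw_k)$ converges to a nonzero limit. The partial products tend to $1$ as $\sum_k\gamma_k\to0$.

(b) If $N\le N_*$, use the run above and let all $\gamma_k\to0$. Conversely, suppose that $F_N/F_0\to1$ along a sequence of runs. By \eqref{eq:decrease}, every $\gamma_k$ tends to $0$, so $\norm{\bfg_k-\bfg_0}/\norm{\bfg_0}\to0$. Divide all vectors by $\norm{\bfg_0}$ and pass to a subsequence. In the limit we get estimates $\bfa_0,\dots,\bfa_N$ of one unit vector that satisfy \eqref{eq:W2}. Put $w_k=r_ke^{(-1)^ki\vartheta_k}$. Then $|w_k-1|\le\delta$. The angle between $w_k$ and $w_{k+1}$ is $\vartheta_k+\vartheta_{k+1}$, which is at least the angle between $\bfa_k$ and $\bfa_{k+1}$. Hence the $w_k$ form a chain.

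(c) By (a) and (b), it remains to decide when $N_*\ge1$, assuming $\delta<\delta_*$. The map $w\mapsto v=\rho^2/w$ is a bijection of the disc $|w-1|\le\delta$. The minimum of $\re(w'v)$ over $w'$ in the disc is $\re v-\delta|v|$. Also $\re v\ge(|v|^2+\rho^2)/2$, with equality on the boundary. Therefore
\[
\min_{w,w'}\re\frac{w'}w=\min_{|r-1|\le\delta}\frac{(r-\delta)^2+1-2\delta^2}{2\rho^2}=
\begin{cases}\dfrac{1-\delta}{1+\delta}&\text{if }\delta\le1/2,\\[2ex]\dfrac{1-2\delta^2}{2(1-\delta^2)}&\text{if }\delta\ge1/2.\end{cases}
\]
This expression decreases strictly in $\delta$ and equals $c_2$ at $\delta=\done$.
\end{proof}

An SOS certificate proves a true inequality. So for $N\le N_*$, no certificate of any degree gives $F_N\le tF_0$ with $t<1$. The same holds for $\norm{\bfx_k-\bfx_*}^2$ and $\norm{\bfg_k}^2$, because the runs above barely move. Lemma~\ref{lem:chain} shows how $N_*$ grows near the threshold.

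The proof has two further consequences. First, if a fresh estimate is drawn after each accepted step, a chain of length one can be repeated forever. The threshold for convergence then falls from $\delta_*$ to $\done$. Second, for $n=1$ the limiting argument in (b) works for every $\delta<1$ and produces a real chain, so $w_{k+1}\le c_2w_k$. Hence $R_N<1$ as soon as $c_2^N<(1-\delta)/(1+\delta)$. For $\delta\ge\delta_*$ the method thus converges linearly on the line and can fail in the plane. No certificate of this univariate bound can be lifted to higher dimensions, in contrast with the degree-1 certificates covered by \cite[Theorem~2]{TVT}.

\subsection{Convergence Below the Threshold}
By Lemma~\ref{lem:key}, a very short step decreases $\xi$, and the decrease can be smallest near $\xi=0$. We therefore weight $F$ by an increasing polynomial in $\xi$ that is steepest there.

Let $\ell\ge1$ be an integer and let $T_{2\ell}$ be the Chebyshev polynomial of degree $2\ell$. It is even and bounded by $1$ on $[-1,1]$. Its value at $i/\ell$ is real, and $|T_{2\ell}(i/\ell)|=\cosh(2\ell\operatorname{arsinh}(1/\ell))\ge3$. Hence
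\[
K(s)=\frac{3\ell}{2}\cdot\frac{1-T_{2\ell}(s)/T_{2\ell}(i/\ell)}{1+\ell^2s^2}
\]
is a real polynomial of degree $2\ell-2$, and
\begin{equation}\label{eq:K}
\frac{\ell}{1+\ell^2s^2}\le K(s)\le\frac{2\ell}{1+\ell^2s^2}\qquad\text{for }|s|\le1.
\end{equation}
Define
\begin{equation}\label{eq:V}
\Phi(\xi)=c_2\int_{-1}^{\xi}K(s)\,ds,\qquad\beta=\frac{c_1}{1000\kappa},\qquad V=F\,\big(1+\beta\,\Phi(\xi)\big).
\end{equation}
Then $0\le\Phi\le2\pi$ and $F\le V\le2F$. Since $\xi$ is quadratic in $\bfa$, the function $V$ is a performance measure of level $2\ell-1$ with $m=1$.

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $0\le\delta<\delta_*$. For every integer $\ell$ with $1\le\ell\le\min\{1/c_1,1/\sqrt\Delta\}$, the measure \eqref{eq:V} certifies the factor
\[
t=\exp\Big(-\frac{\ell c_1\Delta}{36000\,\kappa}\Big).
\]
Consequently, there is an absolute constant $C_0$ such that for all $D\ge1$,
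\[
1-\tau_\infty\ge\frac{\min\{\Delta,c_1\sqrt\Delta\}}{C_0\kappa},\qquad
1-\tau_D\ge\frac{\min\{\Delta,c_1\sqrt\Delta,Dc_1\Delta\}}{C_0\kappa}.
\]
\end{theorem}

\begin{proof}
Consider one step, and write $h=L\gamma_k$, $\xi=\xi_k$ and $\xi'=\xi_{k+1}$. If $h>1/12$, then \eqref{eq:decrease} gives
\[
\log\frac{V_{k+1}}{V_k}\le-\frac{c_1}{72\kappa}+2\pi\beta\le-\frac{c_1}{200\kappa}.
\]
This suffices because $\ell\Delta\le1$.

Now let $h\le1/12$. We claim that
\begin{equation}\label{eq:drift}
\Phi(\xi)-\Phi(\xi')\ge\frac{\ell\Delta}{18}-20\ell h.
\end{equation}
If $\xi'\le\xi$, then \eqref{eq:K}, \eqref{eq:jensen} and \eqref{eq:key2} give
\[
\Phi(\xi)-\Phi(\xi')\ge\frac{\ell c_2(\xi-\xi')}{1+\ell^2E}\ge\frac{\ell(\Delta+E-5h)}{18(1+\ell^2E)}\ge\frac{\ell\Delta}{18}-\frac{5\ell h}{18}.
\]
The last step uses $\Delta+E\ge\Delta(1+\ell^2E)$, which holds since $\ell^2\Delta\le1$. If $\xi'>\xi$, then \eqref{eq:key2} gives $c_2(\xi'-\xi)\le2(5h-\Delta)$. As $K\le2\ell$, we get $\Phi(\xi)-\Phi(\xi')\ge4\ell\Delta-20\ell h$. This proves \eqref{eq:drift}.

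Using \eqref{eq:decrease}, \eqref{eq:drift} and $1\le1+\beta\Phi\le2$, we obtain
\[
\log\frac{V_{k+1}}{V_k}\le-\frac h{12\kappa}+\frac{\beta(\Phi(\xi')-\Phi(\xi))}{1+\beta\Phi(\xi)}
\le-\frac h{12\kappa}+20\beta\ell h-\frac{\beta\ell\Delta}{36}\le-\frac{\beta\ell\Delta}{36},
\]
where the last inequality follows from $\ell c_1\le1$. Thus $V$ certifies $t$.

It follows that $R_N\le2t^N$, so $\tau_\infty\le t$. Taking $\ell=\lfloor\min\{1/c_1,1/\sqrt\Delta\}\rfloor$ gives the bound on $\tau_\infty$. For $\tau_D$, take $\ell=\lfloor\min\{(D+1)/2,1/c_1,1/\sqrt\Delta\}\rfloor$. Then $2\ell-1\le D$ and $\ell\ge\frac12\min\{D,1/c_1,1/\sqrt\Delta\}$.
\end{proof}

With relative noise, a step satisfying \eqref{eq:W2} need not exist. Take the quadratic with Hessian $H=\operatorname{diag}(\mu,L)$, and let $\bfa=\bfg$ be the unit vector proportional to $(\sqrt L,\sqrt\mu)$. The component of $H\bfg$ orthogonal to $\bfg$ has norm $\inn{H\bfg}{\bfg}(\kappa-1)/(2\sqrt\kappa)$. At a trial point with gradient $\bfg'=\bfg-\gamma H\bfg$, the oracle may return $\bfa'=\bfg'+\delta\norm{\bfg'}\bfg$. If $\delta\ge2\sqrt\kappa/(\kappa-1)$, then $\inn{\bfa'}{\bfa}\ge1$ for every $\gamma>0$.

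A simple safeguard removes this difficulty: also accept $\gamma$ when it satisfies \eqref{eq:W1} and $2\gamma$ does not. For $\bfx\ne\bfx_*$, halving or doubling finds such a step in finitely many trials, and \eqref{eq:descent} shows that it has $L\gamma>1/12$. The proof above does not use \eqref{eq:W2} on these steps. So Theorem~\ref{thm:upper} also holds for the safeguarded method. The lower bounds hold for it as well, since it accepts more steps.

\subsection{Lower Bounds on the Rate}\label{sec:lower}
In this subsection and the next, $\delta$ lies in a compact interval $J\subset(0,1/\sqrt2)$. The constants $C$ and those implied by $O(\cdot)$ depend only on $J$. All examples use
\begin{equation}\label{eq:quadratic}
f(\bfx)=\frac\mu2x(1)^2+\frac L2\sum_{j\ge2}x(j)^2.
\end{equation}

We begin with a zigzag step in the plane $\C$. Let $\theta<\psi<\pi/2$ and $\omega=\psi-\theta$. Let $\bfx$ be the point with gradient $\bfg=e^{i\omega}$, and take the estimate $\bfa=\rho e^{i\psi}=\rho e^{i\theta}\bfg$. Set
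\[
s=\frac{\tan\omega}{\kappa\tan\psi}\in(0,1),\qquad\lambda=\frac{1-s}{1+s},\qquad
\gamma=\frac{(1-\lambda)\cos\omega}{\mu\rho\cos\psi}=\frac{(1+\lambda)\sin\omega}{L\rho\sin\psi}.
\]
The step of size $\gamma$ leads to the point $\lambda\bar\bfx$, whose gradient is $\lambda\bar\bfg$. The objective decreases by $\frac\gamma2\inn{\bfa}{\bfg+\lambda\bar\bfg}=\frac\gamma2(\rho^2+\lambda\rho\cos(\psi+\omega))$. Hence \eqref{eq:W1} is equivalent to
\begin{equation}\label{eq:zigzag}
\lambda\cos(\psi+\omega)\ge-(1-2c_1)\rho.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\delta\in J$ and $\Delta>0$. Then $1-\tau_\infty$ and every $1-\tau_D$ are at most
\[
\frac C\kappa\min\{\Delta,\ c_1\sqrt\Delta\}.
\]
\end{theorem}

\begin{proof}
Suppose that $p$ steps lead from $(\bfx,\bfa')$ to $(\lambda\bar\bfx,\lambda\bar\bfa')$. Conjugation is an orthogonal map that preserves $f$, so this block can be conjugated, scaled and repeated. Hence $\tau_\infty\ge\lambda^{2/p}$. Any performance measure is multiplied by $\lambda^{2m}$ over the block, so $\tau_D\ge\lambda^{2/p}$ too. We construct two blocks.

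\emph{Short steps.} Choose $\psi\in(\theta,\pi/4)$ with $\cos2\psi=c_2$. Then $\cos(\psi+\omega)>0$, so \eqref{eq:zigzag} holds. The new estimate $\lambda\bar\bfa$ satisfies \eqref{eq:W2}, since $\inn{\lambda\bar\bfa}{\bfa}=\lambda c_2\norm{\bfa}^2$. This is a block with $p=1$. From $\Delta=\cos2\theta-\cos2\psi=2\sin(\psi+\theta)\sin\omega$ we get
\[
\kappa s\le\frac{\sin\omega}{\sin\psi}\le\frac{\Delta}{2\delta^2},\qquad\text{and so}\qquad1-\lambda^2\le4s\le\frac{2\Delta}{\delta^2\kappa}.
\]

\emph{Null steps followed by a long step.} Choose $\psi$ so that $\psi+\omega\in(\pi/2,\pi-\theta)$ and $\cos(\psi+\omega)=-(1-2c_1)\rho$. Then $\theta<\psi<\pi/2$, and \eqref{eq:zigzag} holds strictly. With $z=\sin(\psi+\omega)>\delta$ we have
\[
\kappa s=\frac{z-\delta}{z+\delta}=\frac{4c_1(1-c_1)\rho^2}{(z+\delta)^2}\le\frac{c_1}{\delta^2}.
\]
Also $s\le(1-\delta)/(1+\delta)$, so $\log(1/\lambda)\le Cc_1/\kappa$.

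Let $w_{-M},\dots,w_0$ be the chain of Lemma~\ref{lem:chain}. Start at $\bfx$ with the estimate $\bfa'=w_{-M}\bfg$, and make $M$ strict null steps to reach $w_0\bfg=\bfa$. Then take the zigzag step and use the new estimate $\lambda\bar\bfa'$. Its angle with $\bfa$ is $\psi+\omega+\arg w_{-M}\in(\pi/2,\pi)$, so \eqref{eq:W2} holds strictly. This gives a block with $p=M+1$, except that it contains null steps.

In any finite number of repetitions, give each null step a small size $\epsilon>0$. Keep the other step sizes and all the complex ratios $\bfa_k/\bfg_k$. Then \eqref{eq:noise} still holds, the small steps satisfy \eqref{eq:W1} by \eqref{eq:descent}, and the strict inequalities persist by continuity. We obtain runs that converge to the repeated block as $\epsilon\to0$. Since $f$ and all performance measures are continuous, both $\tau_\infty$ and $\tau_D$ are still at least $\lambda^{2/(M+1)}$. Finally,
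\[
1-\lambda^{2/(M+1)}\le\frac{2\log(1/\lambda)}{M+1}\le\frac{Cc_1\sqrt\Delta}{\kappa}.\qedhere
\]
\end{proof}

\subsection{A Lower Bound on the Degree}
It remains to prove that the term $Dc_1\Delta$ in \eqref{eq:degreerate} is necessary. We find a circle of estimates on which long steps force a performance measure to be almost constant, while null steps force it to have a steep slope. Bernstein's inequality then bounds the degree from below. It states that a real trigonometric polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le d\max|P|$; see \cite[Section~5.1]{BE}.

\begin{theorem}\label{thm:degree}
Let $n\ge3$, $\delta\in J$ and $\Delta>0$. If a performance measure of level $D$ certifies $t$, then
\[
1-t\le\frac{CDc_1\Delta}{\kappa}.
\]
\end{theorem}

\begin{proof}
We may assume $t<1$. If $Dc_1$ or $\Delta$ is bounded below by a positive constant depending on $J$, the claim follows from Theorem~\ref{thm:lower}. We therefore assume that both are sufficiently small. In particular $c_1$ is small, and $c_2=1-2\delta^2-\Delta\ge1/C$.

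Use the function \eqref{eq:quadratic} and work in the first three coordinates, written as $\R\times\R^2$. Let $\bfx$ be the point with unit gradient $\bfg=(\delta/2,G)$, where $G=(\sqrt{1-\delta^2/4},0)$. Put
\[
\epsilon=\frac{16c_1}{\delta},\qquad R=\sqrt{\delta^2-(\delta/2-\epsilon)^2},\qquad
\bfa(\phi)=\big(\epsilon,\ G+R(\cos\phi,\sin\phi)\big).
\]
Then $\norm{\bfa(\phi)-\bfg}=\delta$. The function $P(\phi)=V(\bfx,f(\bfx),\bfg,\bfa(\phi))$ is a positive trigonometric polynomial of degree at most $2D$.

\emph{Step 1: $P$ is almost constant.} Fix $\phi$ and $\tilde\phi$, and write $\bfa=\bfa(\phi)=(\epsilon,A)$. Set
\[
\nu=\frac{2\epsilon}{\kappa\delta},\qquad h=\frac{2(\inn GA-\nu\norm G^2)}{\norm A^2-\nu^2\norm G^2},\qquad\lambda=1-h\nu.
\]
We have $\inn GA=\inn{\bfg}{\bfa}-O(c_1)$ and $\norm A^2=\norm{\bfa}^2-\epsilon^2$. Hence $1/C\le h\le C$ and $e^{-Cc_1/\kappa}\le\lambda<1$.

The step of size $\gamma=h/L$ produces the gradient $(\lambda\delta/2,\,G-hA)$. The choice of $h$ gives $\norm{G-hA}=\lambda\norm G$, and $\lambda G-(G-hA)=h(A-\nu G)$. So the new gradient is $\lambda Q\bfg$, where $Q$ is the reflection in the hyperplane orthogonal to $\bfb=(0,A-\nu G)$. Since $Q$ commutes with the Hessian, the new point is $\lambda Q\bfx$ and its value is $\lambda^2f(\bfx)$. As $f(\bfx)\ge\delta^2/(8\mu)$, the decrease is
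\[
(1-\lambda^2)f(\bfx)\ge\frac{h\nu\delta^2}{8\mu}=4c_1\gamma\ge c_1\gamma\norm{\bfa}^2.
\]
Thus \eqref{eq:W1} holds.

Take $\lambda Q\bfa(\tilde\phi)$ as the new estimate. From $\bfb=\bfa+O(c_1)$ and $Q\bfb=-\bfb$ we get $Q\bfa=-\bfa+O(c_1)$. Two estimates of $\bfg$ make an angle of at most $2\theta$, so
\[
\inn{Q\bfa(\tilde\phi)}{\bfa}=-\inn{\bfa(\tilde\phi)}{\bfa}+O(c_1)\le-(1-\delta)^2(1-2\delta^2)+O(c_1)<0.
\]
Thus \eqref{eq:W2} holds too. By invariance and homogeneity, $\lambda^{2m}P(\tilde\phi)\le t^mP(\phi)\le P(\phi)$. The angles were arbitrary and $mc_1\le2Dc_1$ is bounded, so $\max P-\min P\le(Cmc_1/\kappa)\min P$. Bernstein's inequality, applied to $P-\min P$, yields
\begin{equation}\label{eq:bernstein}
|(\log P)'(\phi)|\le\frac{CDmc_1}{\kappa}\qquad\text{for all }\phi.
\end{equation}

\emph{Step 2: two null steps join nearby points of the circle.} The estimate $\bfa(\phi)$ has
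\[
3\xi(\phi)=\tfrac32\delta^2+\delta\epsilon+2R\norm G\cos\phi.
\]
For $\epsilon=0$ this vanishes when $\cos\phi=-\sqrt3\,\delta/\sqrt{4-\delta^2}$, a number of modulus less than $\sqrt{3/7}$. So for small $c_1$ there is a zero $\phi_0$, and $|d\xi/d\phi|\ge1/C$ within distance $1/C$ of it. Put $\zeta=\Delta/c_2$. For small $\Delta$ there is $\phi_1$ with $\xi(\phi_1)=2\zeta$ and $|\phi_1-\phi_0|\le C\Delta$.

Let $\hat\bfa$ be the vector with $\norm{\hat\bfa-\bfg}=\delta$ and $\xi=\zeta$ whose component orthogonal to $\bfg$ points opposite to that of $\bfa(\phi_0)$. We claim that $\bfa(\phi_1)\to\hat\bfa\to\bfa(\phi_0)$ are strict null steps.

By the equality case of \eqref{eq:angle}, each of the three vectors makes an angle $\theta-O(\Delta^2)$ with $\bfg$. For both consecutive pairs, the components orthogonal to $\bfg$ make an angle $\pi-O(\Delta)$. The cosine of the angle within each pair is therefore
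\[
\cos^2\theta-\sin^2\theta+O(\Delta^2)=c_2+\Delta+O(\Delta^2).
\]
The squared norms are $\rho^2+6\zeta$, $\rho^2+3\zeta$ and $\rho^2$. Hence both ratios of consecutive norms equal $1-3\zeta/(2\rho^2)+O(\Delta^2)$. The product of the ratio and the cosine is at most $c_2-\Delta/2+O(\Delta^2)<c_2$, which proves the claim.

\emph{Step 3: conclusion.} A strict null step $\bfa\to\bfa'$ is a limit of steps of the method. Indeed, let $\bfg_\gamma=\nabla f(\bfx-\gamma\bfa)$ and use the new estimate $\bfg_\gamma+\norm{\bfg_\gamma}(\bfa'-\bfg)$. This satisfies \eqref{eq:noise}--\eqref{eq:W2} for small $\gamma$ and tends to $\bfa'$. By continuity of $V$, Step~2 gives $P(\phi_0)\le t^{2m}P(\phi_1)$. With \eqref{eq:bernstein},
\[
2m(1-t)\le2m\log\frac1t\le\log P(\phi_1)-\log P(\phi_0)\le\frac{CDmc_1\Delta}{\kappa}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:degree} together prove \eqref{eq:truerate} and \eqref{eq:degreerate}. For example, fix $\delta\in(0,1/\sqrt2)$ and let $c_1=\sqrt\Delta\to0$. In the worst case the method needs order $\kappa/\Delta$ iterations for each further digit of accuracy. A measure of any fixed level guarantees only order $\kappa/\Delta^{3/2}$.

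\subsection{General Directions and Additive Noise}
The threshold $\delta_*$ depends neither on convexity nor on the purely relative form of the error. Fix $\alpha\in[0,\pi/2)$ and $\eta\ge0$. Consider iterations $\bfx_{k+1}=\bfx_k-\gamma_k\bfp_k$ with $\gamma_k>0$, where $\bfp_k$ and $\bfa_k$ are nonzero and make an angle $\alpha_k\le\alpha$. Assume that
\begin{equation}\label{eq:general}
\begin{gathered}
\norm{\bfa_k-\bfg_k}\le\delta\norm{\bfg_k}+\eta,\\
f_{k+1}\le f_k-c_1\gamma_k\inn{\bfa_k}{\bfp_k},\qquad
\inn{\bfa_{k+1}}{\bfp_k}\le c_2\inn{\bfa_k}{\bfp_k}.
\end{gathered}
\end{equation}
Without noise this is the setting of Zoutendijk's theorem \cite[Section~3.2]{NW}. Define
\[
\theta(\alpha)=\tfrac12\big(\arccos(c_2\cos\alpha)-\alpha\big),\qquad\delta(\alpha)=\sin\theta(\alpha),
\]
so that $\delta(0)=\delta_*$.

\begin{theorem}\label{thm:angle}
Let $f:\R^n\to\R$ be continuously differentiable and bounded below. If $\delta<\delta(\alpha)$, every infinite sequence satisfying \eqref{eq:general} has
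\[
\liminf_{k\to\infty}\norm{\bfg_k}\le\frac{\eta}{\delta(\alpha)-\delta}.
\]
Conversely, let $n\ge2$ and $B>0$, and suppose that $\delta+\eta/B>\delta(\alpha)$. Then some such sequence for $f(\bfx)=\frac12\norm{\bfx}^2$ has $\norm{\bfg_k}\ge B$ for all $k$.
\end{theorem}

\begin{proof}
Suppose the bound fails. Then there is $B>0$ with $\delta':=\delta+\eta/B<\delta(\alpha)$ and $\norm{\bfg_k}\ge B$ for large $k$. For these $k$ the relative error is at most $\delta'$, so $\norm{\bfa_k}\ge(1-\delta')B$ and
\[
f_k-f_{k+1}\ge c_1(1-\delta')B\cos\alpha\,\norm{\bfx_{k+1}-\bfx_k}.
\]
Hence $\bfx_k$ converges, and $\bfg_k$ has a nonzero limit. Fix $\phi$ with $2\arcsin\delta'<\phi<2\theta(\alpha)$. For large $k$, the angle between $\bfa_k$ and $\bfa_{k+1}$ is at most $\phi$. Since $\alpha+\phi<\pi/2$, the curvature condition gives
\[
\frac{\norm{\bfa_{k+1}}}{\norm{\bfa_k}}\le\frac{c_2\cos\alpha_k}{\cos(\alpha_k+\phi)}\le\frac{c_2\cos\alpha}{\cos(\alpha+\phi)}<1.
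\]
Thus $\bfa_k\to0$, a contradiction.

For the converse, write $\theta=\theta(\alpha)$ and choose $B'>B$ with $\delta+\eta/B'\ge\delta(\alpha)$. Start from $\bfx_0=B'\in\C$, and take $\bfa_k=\cos\theta\,e^{(-1)^ki\theta}\bfg_k$ and $\bfp_k=e^{(-1)^ki\alpha}\bfa_k$. Then $\inn{\bfa_k}{\bfp_k}=\cos\alpha\,\norm{\bfa_k}^2$, and
\[
\frac{\inn{\bfa_{k+1}}{\bfp_k}}{\norm{\bfa_k}^2}=\cos(2\theta+\alpha)-\gamma_k\cos^2\theta,\qquad
\frac{f_k-f_{k+1}}{\gamma_k\norm{\bfa_k}^2}=\frac{\cos(\theta+\alpha)}{\cos\theta}-\frac{\gamma_k}2.
\]
Since $\cos(\theta+\alpha)>\cos(2\theta+\alpha)=c_2\cos\alpha>c_1\cos\alpha$, both Wolfe conditions hold for small $\gamma_k$. If $\sum_k\gamma_k$ is small enough, then $B\le\norm{\bfg_k}\le B'$ for all $k$. The error equals $\delta(\alpha)\norm{\bfg_k}$, which is at most $\delta\norm{\bfg_k}+\eta$.
\end{proof}

For gradient descent with additive errors of size $\eta$, the exact noise floor is therefore $\eta\sqrt{2/(1-c_2)}$. The step-by-step arguments of \cite{XBN,SXBN}, which were designed for a broader setting, give order $\eta/(1-c_2)$ in this case.

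\section{Conclusions and Future Work}\label{sec:conc}
A one-step bound on the objective, like the Wolfe bound of \cite{TVT}, extends to relative noise exactly when $\delta<\done$. Between $\done$ and $\delta_*$ the method still converges linearly, but a proof must follow the gradient estimate or several consecutive steps. Following the estimate with a measure of level one recovers a rate of the same form as \eqref{eq:tvt}. Higher levels improve on it in proportion to the level, until they reach the true rate.

Several questions remain. We have not optimized the constants, and those in Theorems~\ref{thm:lower} and~\ref{thm:degree} deteriorate as $\delta\to0$. These two theorems therefore do not address the noiseless rate. Our lower bounds concern all steps that the Wolfe conditions accept, and a particular search procedure may avoid the worst of them. Lastly, the measure \eqref{eq:V} is rational in $\norm{\bfg}^2$, and we verified its contraction directly. We do not know the least level at which a measure that is polynomial in all variables, with an explicit SOS identity, attains the order \eqref{eq:truerate}.

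\end{document}
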